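# From two Φ-convex functions to many: a minimax inequality with the sharp constant 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let Φ be a class of real functions closed under addition of constants, and assume that the minimax equality holds for every pair of Φ-convex functions. The equality may then fail for three functions. We prove that every finite family of Φ-convex functions nevertheless has a Lagrange multiplier whose error at each point is at most $1/e$ times the oscillation of the family at that point. No smaller constant works for all classes and families. We also find the best constant when the equality is assumed for every $r$ functions, and show that the worst duality gap for functions with values in $[0,1]$ is then of order $1/r$. The results are applied to the Φ-conjugate of a pointwise maximum.

**Keywords:** abstract convexity, Φ-convexity, joint convexlikeness, minimax inequality, duality gap, directional convexity, Φ-conjugation

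## 1. Introduction

Let $X$ be a nonempty set, let $f=(f_1,\dots,f_m):X\to\mathbb R^m$, and let $\Delta_m$ be the simplex of probability vectors in $\mathbb R^m$. Put
$$a^*:=\inf_{x\in X}\max_i f_i(x),\qquad a_*:=\max_{\lambda\in\Delta_m}\inf_{x\in X}\lambda\cdot f(x).$$
Always $a_*\le a^*$. If $a_*=a^*$, we say that the *minimax equality* holds for $f_1,\dots,f_m$.

Fan (1953) derived this equality from convexlikeness of the whole family. Weaker conditions of this kind are studied in Stefanescu (2007). For Φ-convex functions, Bednarczuk and Syga (2014) introduced *joint convexlikeness*, which tests only two functions at a time, and considered the Φ-conjugate of a maximum of two functions. Their approach was continued in Syga (2016). When the equality fails, one looks for bounds on the gap. The classical bound of Aubin and Ekeland (1976), for separable problems, grows with the number of constraints.

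Throughout, Φ is a class of functions $X\to\mathbb R$ closed under addition of constants.

**Definition 1** A function $X\to\mathbb R$ is *Φ-convex* if it is the pointwise supremum of a nonempty subset of Φ. The set of such functions is denoted by $H(\Phi)$.

The set $H(\Phi)$ is closed under addition of constants and under suprema that are finite at each point.

**Definition 2** Let $r\ge2$. The class Φ has *property* $(E_r)$ if the minimax equality holds for all $f_1,\dots,f_r\in H(\Phi)$.

If $H(\Phi)$ is a convex set, then $(E_2)$ implies $(E_m)$ for all $m$ by a familiar induction. One applies $(E_2)$ to $\max_{i<m}f_i$ and $f_m$, and passes to the $m-1$ functions $(1-t)f_i+tf_m$. But convexity of $H(\Phi)$ is restrictive: for smooth couplings, under standard hypotheses, it is a curvature condition (Figalli, Kim and McCann, 2011). We ask what remains without it:

*What does the minimax equality for pairs of Φ-convex functions imply for larger families?*

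To our knowledge this question has not been considered before. Write $\operatorname{osc}u:=\max_iu_i-\min_iu_i$. We prove that $(E_2)$ gives, for all $m$ and all $f_1,\dots,f_m\in H(\Phi)$,
$$a^*\le\max_{\lambda\in\Delta_m}\inf_{x\in X}\Big(\lambda\cdot f(x)+\frac1e\operatorname{osc}f(x)\Big),$$
and that $1/e$ is the least constant valid for all such classes and families. Under $(E_r)$ the least constant is $1/M(r-1)$, where $M(t)$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $t$.

Two ingredients come from other fields. The existence of the multiplier rests on a simple case of the theorem of Kirchheim and Kristensen (2016) on homogeneous directionally convex functions. The constant is the value of an inspection game solved by Diamond (1982). We prove what we need of both. From Bednarczuk and Syga (2014) we use only definitions.

Section 2 relates $(E_r)$ to convexity along vectors with at most $r$ distinct coordinates. Section 3 computes the constant. Section 4 contains the inequality (Theorem 1) and its optimality (Theorem 2). Section 5 gives two examples, and Section 6 treats Φ-conjugates.

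## 2. Joint convexlikeness of Φ-convex functions

For $r=2$, the following is Definition 4 of Bednarczuk and Syga (2014).

**Definition 3** A class $H$ of functions on $X$ is *$r$-jointly convexlike* if for all $f_1,\dots,f_r\in H$, $x^1,x^2\in X$ and $t\in[0,1]$ there is $x^0\in X$ with
$$\max_jf_j(x^0)\le\max_j\big(tf_j(x^1)+(1-t)f_j(x^2)\big).$$

If $H$ is closed under addition of constants, this is equivalent to requiring
$$f_j(x^0)\le tf_j(x^1)+(1-t)f_j(x^2)\quad\text{for all }j. \tag{1}$$
By Fan's theorem, Φ therefore has property $(E_r)$ whenever $H(\Phi)$ is $r$-jointly convexlike. Our upper bounds assume only $(E_r)$, while the examples showing their optimality satisfy the stronger condition.

Vectors are ordered coordinatewise, and $\mathbf 1=(1,\dots,1)$. Let
$$D_r:=\{h\in\mathbb R^m:\ h\text{ has at most }r\text{ distinct coordinates}\}.$$
This set is closed, and it is invariant under real multiples and under addition of multiples of $\mathbf 1$. A function is *$D_r$-convex* (*$D_r$-concave*) if it is convex (concave) on every line with direction in $D_r$.

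A function $G:\mathbb R^m\to\mathbb R$ is *topical* if it is nondecreasing and $G(u+c\mathbf 1)=G(u)+c$ for all $c\in\mathbb R$ (see Rubinov and Singer, 2001). A topical function is 1-Lipschitz for the maximum norm, and its gradient belongs to $\Delta_m$ wherever it exists.

**Proposition 1** *Let Φ have property $(E_r)$, let $f_1,\dots,f_m\in H(\Phi)$, and let $a^*>-\infty$. Then*
$$v(u):=\inf_{x\in X}\max_i\big(f_i(x)+u_i\big)$$
*is topical and $D_r$-convex.*

**Proof** Clearly $v$ is finite and topical. Let $h\in D_r$ take the values $c_1,\dots,c_l$, $l\le r$. The functions $g_j:=\max\{f_i+u_i:h_i=c_j\}$ belong to $H(\Phi)$. Property $(E_r)$ covers fewer than $r$ functions by repetition, so
$$v(u+th)=\inf_X\max_j(g_j+tc_j)=\max_{\lambda\in\Delta_l}\Big(\inf_X\sum_j\lambda_jg_j+t\sum_j\lambda_jc_j\Big).$$
The right-hand side is convex in $t$. □

The next proposition goes in the opposite direction and supplies our examples.

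**Proposition 2** *Let $X$ be a nonempty closed proper subset of $\mathbb R^m$ with $X+\mathbb R^m_+=X$. Assume that $[x,x']\subset X$ whenever $x,x'\in X$ and $x-x'\in D_r$. Let $\Phi_m$ consist of the functions $x\mapsto x_i+c$ on $X$, where $1\le i\le m$ and $c\in\mathbb R$. Then $H(\Phi_m)$ is $r$-jointly convexlike.*

**Proof** The function $G(u):=\max\{c:u-c\mathbf 1\in X\}$ is topical, and $X=\{G\ge0\}$. It is $D_r$-concave because $D_r+\mathbb R\mathbf 1=D_r$.

Let $f_1,\dots,f_r\in H(\Phi_m)$ and $x^1,x^2\in X$. Then $f_j(x)=\max_i(x_i+c_{ji})$ with $c_{ji}\in[-\infty,\infty)$. We may assume that all $c_{ji}$ are finite. Indeed, replacing $-\infty$ by a sufficiently negative number does not decrease $f_j$ and does not change it at $x^1,x^2$. Define
$$u_i(t):=\min_j\big(tf_j(x^1)+(1-t)f_j(x^2)-c_{ji}\big),\qquad t\in[0,1].$$
Then $u(1)\ge x^1$ and $u(0)\ge x^2$. The point $x^0=u(t)$ satisfies (1), provided that it lies in $X$. So it suffices to show that $G\circ u$ is concave.

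The curve $u$ is piecewise affine. Its velocities belong to $D_r$, since their coordinates are among the numbers $f_j(x^1)-f_j(x^2)$. Hence $G\circ u$ is concave on each piece.

Let $t_0$ be a breakpoint and $h$ the velocity on its left. Each $u_i$ is concave, so
$$G(u(t))\le G\big(u(t_0)+(t-t_0)h\big),$$
with equality at $t_0$ and immediately to its left. The right-hand side is concave in $t$. Thus the right derivative of $G\circ u$ at $t_0$ does not exceed the left one. □

## 3. The rounding constant

Let $M(t)=0$ for $t<0$, and let
$$M(t)=1+\int_{t-1}^tM(s)\,ds\qquad\text{for }t\ge0. \tag{2}$$
This is the function described in Section 1. On $[0,\infty)$ it is strictly increasing and locally Lipschitz, with $M'(t)=M(t)-M(t-1)$ almost everywhere. Explicitly,
$$M(t)=\sum_{0\le j\le t}\frac{(j-t)^je^{t-j}}{j!}.$$
Put $\gamma_r:=1/M(r-1)$. Then
$$\gamma_2=\frac1e,\qquad\gamma_3=\frac1{e^2-e},\qquad\frac1{2r}\le\gamma_r<\frac1{2r-2},$$
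where the last two inequalities follow from Wald's identity.

For $\mu\in\Delta_m$ and $u\in\mathbb R^m$, let
$$Q_\mu(u):=\inf\{\mu\cdot w:\ w\in D_r,\ w\ge u\}.$$
This is the least mean obtainable by rounding $u$ upwards to $r$ levels. Note that $Q_\mu(\theta u+c\mathbf 1)=\theta Q_\mu(u)+c$ for $\theta\ge0$.

If the levels are read as inspection times, the following lemma is essentially the solution of the game of Diamond (1982) with linear loss.

**Lemma 1**

(i) *For all $m$, $\mu$ and $u$ we have $Q_\mu(u)\le\mu\cdot u+\gamma_r\operatorname{osc}u$.*

(ii) *For every $\gamma<\gamma_r$ there are $l$, $\mu\in\Delta_l$ and $\xi\in[0,1]^l$ with $Q_\mu(\xi)>\mu\cdot\xi+\gamma$.*

**Proof** Put $n=r-1$.

(i) It suffices to prove $Q_\mu(u)\le\mu\cdot u+\gamma_r$ for $u\in[0,1]^m$. Choose $\theta$ uniformly in $(0,1)$, and round each coordinate upwards to one of the $r$ levels
$$1-\gamma_rM(\theta+j),\qquad j=-1,0,\dots,n-1. \tag{3}$$
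The first level equals 1, so a coordinate greater than $1-\gamma_r$ increases by less than $\gamma_r$. Any other coordinate equals $1-\gamma_rM(t)$ with $t\in[0,n]$. It is rounded to $1-\gamma_rM(t')$, where $t'$ is uniform on $(t-1,t]$. By (2), its expected increase is exactly $\gamma_r$. This proves (i).

(ii) Let $T$ be a random variable in $[0,n]$ with $\Pr(T\ge t)=\gamma_rM(n-t)$ for $t\in[0,n]$, and put $\zeta=1-\gamma_rM(T)$. We claim that rounding $\zeta$ upwards to any set of at most $r$ levels in $[0,1]$ containing 1 increases its mean by at least $\gamma_r$.

Since $\zeta\le1-\gamma_r$, we may assume that the levels other than 1 are $1-\gamma_rM(t_j)$ with $0\le t_1\le\dots\le t_n\le n$. Take any $t_0<0$ and $t_{n+1}>n$. The rounded variable has mean $1-\gamma_r^2S$, where
$$S=\sum_{j=1}^nM(t_j)M(n-t_j)-\sum_{j=1}^{n+1}M(t_{j-1})M(n-t_j).$$

Let $\alpha$ be the Stieltjes measure of $M$, and let $\Gamma=\{(\sigma,\tau):\sigma,\tau\ge0,\ \sigma+\tau\le n-1\}$. Put
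$$A=(\alpha\otimes\alpha)(\Gamma),\qquad P(s)=(\alpha\otimes\alpha)(\Gamma\cap\{\sigma\le s\}).$$
By inclusion–exclusion,
$$M(s)M(s')\ge P(s)+P(s')-A\qquad(s,s'\in\mathbb R),$$
with equality if $s+s'=n-1$. Consequently
$$S\le(n+1)A+\sum_{j=1}^nR(t_j),\qquad R(t):=M(t)M(n-t)-P(t)-P(n-t),$$
with equality if $t_j=\theta+j-1$ for $0\le j\le n+1$ and some $\theta\in(0,1)$.

The function $R$ is Lipschitz on $[0,n]$. Since $P'(s)=M(n-1-s)M'(s)$ for almost all $s>0$, we have almost everywhere
$$R'(t)=M'(t)\big(M(n-t)-M(n-t-1)\big)-M'(n-t)\big(M(t)-M(t-1)\big)=0.$$
So $R$ is constant, and each of the level sets (3) maximizes $S$. By the computation in (i), the mean increase for these level sets, averaged over $\theta$, is $\gamma_r$. The claim follows.

Now let $\delta$ be the reciprocal of a large integer. Consider the random variable that equals 1 with probability $\delta$, and otherwise equals $\zeta$ rounded upwards to a multiple of $\delta$. Let $\xi$ list its values and $\mu$ their probabilities. If $w\in D_r$ and $w\ge\xi$, then $\min(w,\mathbf 1)$ has at most $r$ values, one of which is 1. The claim gives
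$$\mu\cdot w-\mu\cdot\xi\ge(1-\delta)(\gamma_r-\delta),$$
and the right-hand side exceeds $\gamma$ for small $\delta$. □

## 4. Main results

**Theorem 1** *Let Φ have property $(E_r)$ and let $f_1,\dots,f_m\in H(\Phi)$. There exists $\pi\in\Delta_m$ such that, for all $x\in X$,*
$$a^*\le Q_\pi(f(x))\le\pi\cdot f(x)+\gamma_r\operatorname{osc}f(x). \tag{4}$$

**Proof** The second inequality is Lemma 1(i). For the first we may assume $a^*>-\infty$. Let $v$ be as in Proposition 1, so that $v(0)=a^*$, and put
$$p(u):=\limsup_{t\downarrow0}\frac{v(tu)-v(0)}t.$$
The function $p$ is topical and positively homogeneous. It is $D_r$-convex, as an upper limit of $D_r$-convex functions. By convexity of $t\mapsto v(th)$, we also have $p(h)\le v(h)-v(0)$ for $h\in D_r$.

By Rademacher's theorem, $p$ is differentiable at some point $z$. Put $\pi=\nabla p(z)\in\Delta_m$. For $h\in D_r$ and $s>0$,
$$\pi\cdot h\le\frac{p(z+sh)-p(z)}s=p(z/s+h)-p(z/s).$$
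Letting $s\to\infty$, we obtain
$$\pi\cdot h\le p(h)\le v(h)-a^*\qquad(h\in D_r).$$
If $w\in D_r$ and $w\ge f(x)$, then $v(-w)\le0$. Taking $h=-w$ gives $a^*\le\pi\cdot w$. □

**Corollary 1** *Under the assumptions of Theorem 1:*

(i) *if all $f_i$ take values in $[0,1]$, then $a^*-a_*\le\gamma_r$;*

(ii) *if all $f_i$ are nonnegative, then $a^*\le4m^{1/r}a_*$.*

**Proof** Part (i) is immediate from (4). For (ii), let $a>a_*$ and $\lambda=\frac12(\pi+\mathbf 1/m)$. Choose $x$ with $\lambda\cdot f(x)\le a$. Then $\pi\cdot f(x)\le2a$ and $f_i(x)\le2am$ for all $i$. Rounding $f(x)$ upwards to the levels $2am^{j/r}$, $j=1,\dots,r$, gives $w\in D_r$ with $w_i\le m^{1/r}(2a+f_i(x))$. Hence $a^*\le\pi\cdot w\le4m^{1/r}a$. □

Since the constant in (4) does not depend on $m$, the inequality extends to infinite families.

**Corollary 2** *Let Φ have property $(E_r)$, let $Y$ be a nonempty compact Hausdorff space, and let $a:Y\times X\to\mathbb R$. Assume that each $a(y,\cdot)$ is Φ-convex and each $a(\cdot,x)$ is continuous. Then there is a Radon probability measure $\pi$ on $Y$ such that, for all $x\in X$,*
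$$\inf_X\max_Ya\le\int_Ya(y,x)\,d\pi(y)+\gamma_r\Big(\max_Ya(\cdot,x)-\min_Ya(\cdot,x)\Big).$$

**Proof** By weak* compactness, it suffices to obtain the inequality up to $\varepsilon>0$ at finitely many points $x^1,\dots,x^k$. Partition $Y$ into nonempty sets $Y_1,\dots,Y_m$ on which every $a(\cdot,x^j)$ varies by at most $\varepsilon$. Apply Theorem 1 to $f_i=\sup_{y\in Y_i}a(y,\cdot)$, and place the mass $\pi_i$ at a point of $Y_i$. □

We turn to optimality. The next lemma combines several concave functions into one $D_r$-concave function, using each of them at a different scale.

**Lemma 2** *Let $m\ge3$. Let $G_1,\dots,G_N:\mathbb R^m\to\mathbb R$ be topical, concave and positively homogeneous, with*
$$G_1\ge G_2\ge\dots\ge G_N\quad\text{on }D_r.$$
*For any $\xi^1,\dots,\xi^N\in\mathbb R^m$ and $\eta>0$, there exist a topical $D_r$-concave function $G$ with $G(0)=0$ and numbers $t_1,\dots,t_N>0$ such that*
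$$G(t_k\xi^k)\ge t_k\big(G_k(\xi^k)-\eta\big),\qquad k=1,\dots,N.$$

**Proof** Let $\bar u$ be the arithmetic mean of the coordinates of $u$, and let $|u|$ be the Euclidean norm of $u-\bar u\mathbf 1$. Put $E=\{u:\bar u=0\}$, and let $\Sigma$ be the unit sphere of $E$. For $u\in\Sigma$ and $h\in E$, write $h=\alpha u+h^\perp$ with $h^\perp\perp u$.

*Step 1: regularization.* Each $G_k$ has the form $\min_{\nu\in P_k}\nu\cdot u$ with $P_k\subset\Delta_m$ compact and convex. For small $\rho>0$, replace $G_k$ by
$$(1-\rho)G_k(u)+\rho\Big(\big(1-\tfrac k{N+1}\big)\bar u+\tfrac k{N+1}\min_iu_i\Big).$$
Now $P_k$ lies in the relative interior of $\Delta_m$, and $G_k<G_{k-1}$ on the compact set $D_r\cap\Sigma$.

Next, approximate $P_k$ in the affine hull of $\Delta_m$ by a convex set whose support function is smooth away from the origin (Schneider, 2014, Section 3.4). Then subtract a small multiple of $|u|$ from $G_k$. All these changes can be made so small that the values $G_k(\xi^k)$ move by less than $\eta/2$ and the two properties just obtained persist.

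Thus we may assume that the $G_k$ are $C^2$ outside $\mathbb R\mathbf 1$ and that, for some $c>0$,
$$\partial_iG_k(u)\ge c,\qquad G_k''(u)[h,h]\le-c|h^\perp|^2\qquad(u\in\Sigma,\ h\in E), \tag{5}$$
$$H_k:=G_k-G_{k-1}\le-c\quad\text{on }D_r\cap\Sigma\qquad(k\ge2). \tag{6}$$

*Step 2: definition of $G$.* Let $\sigma(s)=1/(1+e^{-s})$, so that $0<\sigma'\le1$ and $|\sigma''|\le\sigma'$. For $0<\varepsilon\le1/2$ and $L>0$, put
$$\sigma_k(u)=\sigma\big(\varepsilon\log|u|-(k-\tfrac12)L\big),\qquad G=G_1+\sum_{k=2}^N\sigma_kH_k,$$
and set $G(s\mathbf 1)=s$. We write $\sigma_k',\sigma_k''$ for the values of $\sigma',\sigma''$ at the same argument.

Since $\sigma_2\ge\dots\ge\sigma_N$, we have $G=\sum_k\tau_kG_k$ with weights $\tau_k(u)\ge0$ summing to 1. Hence $G$ is continuous, and $G(u+s\mathbf 1)=G(u)+s$. The gradient of $G$ differs from $\sum_k\tau_k\nabla G_k$ by $O(\varepsilon)$, uniformly in $u$ and $L$. By (5), $G$ is topical for small $\varepsilon$.

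*Step 3: concavity.* It suffices to consider points $tu$ with $t>0$, $u\in\Sigma$, and directions $h\in D_r\cap\Sigma$. At $tu$, the first two derivatives of $\log|\cdot|$ in the direction $h$ are $\alpha/t$ and $(|h^\perp|^2-\alpha^2)/t^2$. The first derivative of $H_k$ is $\alpha H_k(u)+\nabla H_k(u)\cdot h^\perp$. Therefore
$$t\,G''(tu)[h,h]=\sum_k\tau_kG_k''(u)[h,h]+\varepsilon\sum_{k\ge2}\sigma_k'B_k,$$
where $\tau_k,\sigma_k',\sigma_k''$ are taken at $tu$ and
$$B_k=\alpha^2\Big(1+\varepsilon\frac{\sigma_k''}{\sigma_k'}\Big)H_k(u)+2\alpha\,\nabla H_k(u)\cdot h^\perp+|h^\perp|^2H_k(u).$$

The quantities $B_k$ are uniformly bounded. If $|h^\perp|$ is small, then $\alpha^2\ge1/2$ and $u$ is close to one of the points $\pm h\in D_r\cap\Sigma$. By (6), $H_k(u)\le-c/2$ in this case, so $B_k\le-c/8+O(|h^\perp|)<0$. It follows that $B_k\le C|h^\perp|^2$ in all cases, with $C$ independent of $t,u,h,\varepsilon,L$. By (5),
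$$t\,G''(tu)[h,h]\le(-c+\varepsilon NC)|h^\perp|^2\le0$$
for small $\varepsilon$. Thus $G$ is concave on the lines in $E$ that have direction in $D_r$ and miss the origin. Since $\dim E\ge2$, lines through the origin follow by continuity.

*Step 4: the scales.* Fix such an $\varepsilon$ and put $t_k=e^{kL/\varepsilon}$. For $u\notin\mathbb R\mathbf 1$ we have $\tau_k(t_ku)\to1$ as $L\to\infty$. Hence $G(t_k\xi^k)/t_k\to G_k(\xi^k)$, which is also trivially true if $\xi^k\in\mathbb R\mathbf 1$. A large $L$ completes the proof. □

**Theorem 2** *Let $r\ge2$ and $0\le\gamma<\gamma_r$. There exist a set $X$, a class Φ for which $H(\Phi)$ is $r$-jointly convexlike, and finitely many $f_1,\dots,f_m\in\Phi$ such that*
$$\max_{\lambda\in\Delta_m}\inf_{x\in X}\big(\lambda\cdot f(x)+\gamma\operatorname{osc}f(x)\big)<a^*.$$

**Proof** Take $l,\mu,\xi$ from Lemma 1(ii), and put $b=\mu\cdot\xi$. Choose $\eta>0$ such that
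$$q:=b+\gamma+4\eta<Q_\mu(\xi).$$

*Step 1: vectors with a small average.* Give $\Omega=\{1,\dots,l\}^N$ the product probability $\mu^{\otimes N}$. Identify functions on $\Omega$ with vectors in $\mathbb R^m$, $m=l^N$. For $0\le k\le N$, let $Z_k$ be the space of functions depending only on the $\omega_j$ with $j>k$. For $1\le k\le N$, put
$$A_k=\Big\{\omega:\sum_{j>k}\xi_{\omega_j}\le N(b+\eta)\Big\},\qquad \xi^k(\omega)=\begin{cases}\xi_{\omega_k},&\omega\in A_k,\\0,&\omega\notin A_k.\end{cases}$$
The indicator of $A_k$ belongs to $Z_k$, and $\xi^k\in Z_{k-1}$.

The sets $A_k$ increase with $k$. Considering the first $k$ with $\omega\in A_k$ shows that $\sum_k\xi^k(\omega)\le N(b+\eta)+1$. Each $A_k$ contains the event $\sum_{j=1}^N\xi_{\omega_j}\le N(b+\eta)$, whose probability tends to 1. Hence we can fix $N\ge2$ so large that
$$\frac1N\sum_k\xi^k\le(b+2\eta)\mathbf 1,\qquad \Pr(A_k)\,Q_\mu(\xi)\ge q\quad\text{for all }k. \tag{7}$$

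*Step 2: a chain of concave functions.* Define
$$G_k(u):=\sup\{\theta q+\mathbb Ez:\ \theta\ge0,\ z\in Z_k,\ \theta\xi^k+z\le u\}.$$
Suppose that $w\in D_r$ and $\theta\xi^k+z\le w$, with $\theta\ge0$ and $z\in Z_k$. Let $z'$ be obtained by rounding $\theta\xi^k+z$ upwards to the set of values of $w$. Then $z'\in Z_{k-1}\cap D_r$ and $z'\le w$.

Fix the coordinates $\omega_j$, $j>k$. On $A_k$, the function $z'$ is a majorant of $\theta\xi_{\omega_k}+z$ with at most $r$ values. Its conditional mean is therefore at least $\theta Q_\mu(\xi)+z$. Outside $A_k$ we have $z'\ge z$. By (7),
$$\theta q+\mathbb Ez\le\mathbb Ez'. \tag{8}$$

Applying (8) to constant $w$ gives $G_k(c\mathbf 1)=c$. It follows from the definition that $G_k$ is finite, topical, concave and positively homogeneous, and that $G_k(\xi^k)\ge q$. For $k\ge2$, the pair $(0,z')$ is admissible in the definition of $G_{k-1}(w)$. So (8) also gives $G_k\le G_{k-1}$ on $D_r$.

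*Step 3: the example.* Let $G$ and $t_1,\dots,t_N$ be given by Lemma 2. Put $X=\{G\ge0\}$, $\Phi=\Phi_m$ and $f_i(x)=x_i$. By Proposition 2, $H(\Phi)$ is $r$-jointly convexlike. Since $G(x)\le\max_ix_i$ and $0\in X$, we have $a^*=0$.

The points
$$x^k:=t_k\big(\xi^k-(q-\eta)\mathbf 1\big)$$
belong to $X$. Given $\lambda\in\Delta_m$, (7) provides $k$ with $\lambda\cdot\xi^k\le b+2\eta$. As $\operatorname{osc}\xi^k\le1$,
$$\lambda\cdot x^k+\gamma\operatorname{osc}x^k\le t_k(b+2\eta-q+\eta+\gamma)=-\eta t_k.$$
The maximum in the statement is thus at most $-\eta\min_kt_k<0$. □

## 5. Examples

The first example shows that $(E_r)$ does not imply $(E_{r+1})$, and that Corollary 1(i) has the right order in $r$.

**Example 1** Let $m>\kappa\ge r$ be integers, and put $\varepsilon=(\kappa+1-r)/4$. Assume that $\kappa+\varepsilon\le m$. With $\xi_i=i-(m+1)/2$, define
$$Z(u,s)=\sum_{i=1}^m(1-u_i+s\xi_i)_+^2-\varepsilon s^2,$$
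$$K=\{(u,s)\in\mathbb R^m\times[-1,1]:\ u\ge s\xi,\ Z(u,s)\le\kappa\}.$$

We claim that $K$ contains the segment joining two of its points whenever their difference $(h,\sigma)$ has $h\in D_r$. The linear constraints hold on this segment, so each term of the sum is at most 1. Wherever $Z>\kappa$, at least $\kappa+1$ terms are therefore positive.

Each value of $h$ is at distance less than $|\sigma|/2$ from $\sigma\xi_i$ for at most one index $i$. Hence at least $\kappa+1-r$ of the positive terms satisfy $(h_i-\sigma\xi_i)^2\ge\sigma^2/4$. Along the segment, $Z$ is $C^1$ and piecewise quadratic. Wherever $Z>\kappa$, its second derivative is at least
$$2(\kappa+1-r)\sigma^2/4-2\varepsilon\sigma^2=0.$$
So $Z$ is convex on every interval where it exceeds $\kappa$. As $Z\le\kappa$ at both ends, there is no such interval, and the claim follows.

The projection $X$ of $K$ to $\mathbb R^m$ thus satisfies the assumptions of Proposition 2. Take $f_i(x)=x_i$. If $(c\mathbf 1,s)\in K$, then $(c\mathbf 1,-s)\in K$ by symmetry, and $(c\mathbf 1,0)\in K$ by the claim. Therefore
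$$a^*\ge1-\sqrt{\kappa/m}.$$
On the other hand, $X$ contains the two points $\tau\mathbf 1\pm\xi$, where $\tau=1-\sqrt{(\kappa+\varepsilon)/m}$. Hence $a_*\le\tau$, and
$$a^*-a_*\ge\sqrt{(\kappa+\varepsilon)/m}-\sqrt{\kappa/m}>0. \tag{9}$$
For $(m,\kappa)=(r+1,r)$, this shows that $(E_{r+1})$ fails although $H(\Phi_m)$ is $r$-jointly convexlike.

For $(m,\kappa)=(4r,2r)$, the bound (9) exceeds $3/4-1/\sqrt2>1/24$. Replacing $u_i$ by $\min(u_i,s\xi_i+1)$ preserves $K$. So every point of $X$ dominates a point of
$$X_0=X\cap\big[-\tfrac{m-1}2,\tfrac{m+1}2\big]^m.$$
Restriction to $X_0$ therefore preserves both $r$-joint convexlikeness and (9). Dividing the class by $m$ and adding a constant to the $f_i$, we obtain $4r$ functions with values in $[0,1]$ and
$$a^*-a_*>\frac1{96r}.$$

The second example explains why the hypothesis is imposed on $H(\Phi)$. Joint convexlikeness of Φ alone gives nothing better than the constant 1, for which the inequality is trivial.

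**Example 2** Let $X$ be the union of the edges of $\Delta_m$, $m\ge3$, and let Φ consist of the affine functions. Given $\varphi_1,\varphi_2\in\Phi$ and $p\in\Delta_m$, minimize $\varphi_1$ over the section of $\Delta_m$ on which $\varphi_1-\varphi_2$ equals its value at $p$. Some minimizer $x^0$ lies on an edge, and $\varphi_j(x^0)\le\varphi_j(p)$ for $j=1,2$. So Φ is 2-jointly convexlike.

For $f_i(x)=x_i$ we have $a^*=1/2$. Given $\lambda$, let $x$ be the midpoint of the edge corresponding to its two smallest coordinates. Then
$$\lambda\cdot x+\gamma\operatorname{osc}x\le\frac1m+\frac\gamma2.$$
An inequality of the form (4) thus requires $\gamma\ge1-2/m$.

## 6. Φ-conjugate of the pointwise maximum of several functions

For $g:X\to\mathbb R$ and $\varphi\in\Phi$, let $g^*(\varphi):=\sup_X(\varphi-g)\in(-\infty,+\infty]$, and write $\vee$ for the pointwise maximum. The formula
$$(f\vee g)^*(\varphi)=\min_{0\le t\le1}\big(tf+(1-t)g\big)^*(\varphi) \tag{10}$$
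is studied for convex functions in Fitzpatrick and Simons (2000) and Boţ and Wanka (2008). For Φ-convex functions it is the main step in Section 6 of Bednarczuk and Syga (2014). The next theorem describes what (10) implies for more than two functions.

**Theorem 3** *Let $\varphi\in\Phi$, and assume that (10) holds for all $f,g\in H(\Phi)$. Let $f_1,\dots,f_m\in H(\Phi)$ and $\omega=\max_if_i-\min_if_i$. Then*
$$\min_{\lambda\in\Delta_m}\Big(\sum_i\lambda_if_i+\frac\omega e\Big)^*(\varphi)\le(f_1\vee\dots\vee f_m)^*(\varphi)\le\min_{\lambda\in\Delta_m}\Big(\sum_i\lambda_if_i\Big)^*(\varphi).$$
*The constant $1/e$ is the least one valid for all such $X$, Φ, $\varphi$ and $m$. The second inequality can be strict for $m=3$.*

**Proof** We have $H(\Phi-\varphi)=H(\Phi)-\varphi$, and the assumption says that $\Phi-\varphi$ has property $(E_2)$. The first inequality is Theorem 1 for the functions $f_i-\varphi$. The second is obvious.

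For the remaining assertions, take the classes of Theorem 2 and Example 1 with $r=2$, adjoin the constant functions, and let $\varphi=0$. The new Φ-convex functions are the constants and the functions $f\vee c$, with $f$ Φ-convex for the original class. Since $s\mapsto s\vee c$ is convex and nondecreasing, (1) is preserved. Hence (10) holds at $\varphi=0$, and the two examples give the two assertions. □

## 7. Final remarks

Theorems 1 and 2 identify $\gamma_r$ as the best constant when the error is measured by the oscillation at each point. The proof of Theorem 2 uses points at very different scales, so it does not show that $\gamma_r$ is optimal in Corollary 1(i). For functions with values in $[0,1]$, we have proved that the supremum of $a^*-a_*$ under $(E_r)$ lies between $1/(96r)$ and $\gamma_r$. We do not know its exact value, nor whether the exponent $1/r$ in Corollary 1(ii) can be lowered.
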